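# Return of the Second Gap: A Short Proof that Iterative Class Rectification Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Class Rectification (ICR) makes class means orthogonal by repeatedly applying a graded rotation to embedded data. Its main guarantee says that, for two classes in disjoint cones whose means form an acute angle, this angle tends to $\pi/2$. The existing argument follows the gap between the cones, and needs an induction showing that the recomputed means never overshoot a right angle. We remove that step by also following the gap between one cone and the negative of the other. Each iteration multiplies the product of the two gaps by exactly $1/(1-4\theta^2/\pi^2)$, where $\theta$ is the current deviation from orthogonality. The product is bounded, so $\theta\to0$. The same identity gives an explicit bound on the sum of squared deviations.

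## 1 Introduction

A learned embedding is easier to read when every class has its own coordinate axis. The paper *One-Hot Encoding Strikes Back* (henceforth OHE) obtains such embeddings by post-processing. Its basic routine, BinaryICR, deforms the plane of two class means so that these two directions become perpendicular. The deformation is nonlinear, so the means of the deformed classes need not be perpendicular, and the step is repeated. The main theorem of OHE (its Theorem 1) says that repetition succeeds on clustered data.

The deformation is the graded rotation of Dev et al. (2021). Aboagye et al. (2023) proposed iterating it and observed convergence experimentally. The only earlier convergence argument we know is the one in OHE, which has two parts. First, an induction on the coordinates of the moving points argues that the angle between the means stays acute. Second, while that angle is acute the gap between the classes is stretched, and it cannot grow without bound. The difficulty lies in the first part, which must control how a nonlinear map moves an average.

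This note makes the following contributions:

1. We prove the theorem without the first part. The only fact needed about the position of a recomputed mean is that it lies in any convex sector containing its class.

2. The same proof bounds the total squared error, and it also covers obtuse starting angles when the cones are narrow enough.

3. The appendix of OHE restates the theorem for wider, asymmetric sectors. In a separate supplement we prove that version for all convex sectors, and show that it fails without convexity.

The first gap and its growth factor come from OHE. Our addition is the second gap and the product. Proving convergence through a bounded quantity that grows by the AM–GM inequality is a familiar pattern from matrix and operator scaling (Linial et al., 2000; Garg et al., 2016). We use no theorem from any of these papers.

**Example.** Take means $60^\circ$ apart and cones of radius $15^\circ$. The gap between the cones is $30^\circ$, and the gap from the second cone to the negative of the first is $90^\circ$. One iteration multiplies these by $3/2$ and $3/4$, so their product grows by $9/8$. For means $120^\circ$ apart the two factors trade places, and the product again grows by $9/8$. This is why we need not know on which side of $90^\circ$ the means land.

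## 2 Algorithmic Framework

Let $X_1,X_2\subset\mathbb R^d$ be finite classes with linearly independent means, and let $v_1,v_2$ be these means scaled to unit length. As in OHE, $\theta'\in(0,\pi)$ is the angle between them and $\theta=\frac\pi2-\theta'$. A subscript $t$ on $\theta'$, on $\theta$, or on a gap denotes its value after $t$ iterations.

**Graded rotation.** Use polar coordinates on $\operatorname{span}(v_1,v_2)$, with $v_1$ at angle $0$ and $v_2$ at angle $\theta'$. The graded rotation keeps the radius of a point and changes its angle from $\alpha$ to $f(\alpha)$. Here $f:\mathbb R\to\mathbb R$ is the continuous increasing function with $f(0)=0$ and

$$
\text{slope }\frac{\pi}{2\theta'}\text{ on }[0,\theta'],\qquad
\text{slope }\frac{\pi}{2(\pi-\theta')}\text{ on }[\theta',\pi],\qquad
f(\alpha+\pi)=f(\alpha)+\pi. \tag{1}
$$

In words, each of the four arcs between $\pm v_1$ and $\pm v_2$ is rescaled uniformly to a quarter circle. Appendix A checks that this is the map of Dev et al. (2021).

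**Algorithm 1** BinaryICR$(X_1,X_2)$

---
1. **for** $t=0,1,2,\dots$ **do**
2. &emsp;Compute the normalized means $v_1,v_2$ of the current classes.
3. &emsp;Apply the graded rotation to each point's component in $\operatorname{span}(v_1,v_2)$, keeping its orthogonal component.

---

### 2.1 Properties of ICR

We state the results here and give complete proofs in Appendix B. The cone of radius $\phi$ around a unit vector $v$ is $\{x:\langle x,v\rangle\ge\|x\|\cos\phi\}$. The hypothesis is that of OHE.

**Assumption 1** *For $i=1,2$, the class $X_i$ lies in the cone of radius $\phi_i$ around $v_i$, and the two cones meet only at the origin.*

**Theorem 1 (Convergence of BinaryICR)** *If Assumption 1 holds and $\theta'_0<\frac\pi2$, then every iteration of BinaryICR is well defined and $\theta'_t\to\frac\pi2$.*

*Proof Sketch.* In the plane of the means, let $\gamma$ be the gap from the first cone to the second, and $\delta$ the gap from the second cone to the negative of the first. Each mean stays in the image of its own cone, so these gaps always lie in $[0,\theta']$ and $[\theta',\pi]$, respectively. By (1), an iteration multiplies $\gamma\delta$ by $\pi^2/(4\theta'(\pi-\theta'))\ge1$. Since $\gamma\delta$ is bounded, this factor tends to $1$. $\square$

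The initial gaps are

$$
\gamma_0=\theta'_0-\phi_1-\phi_2,\qquad \delta_0=\pi-\theta'_0-\phi_1-\phi_2 .
$$

Acuteness serves only to make $\delta_0$ positive, so the proof gives more.

**Corollary 2 (Total squared error)** *If Assumption 1 holds and $\delta_0>0$, then, whether or not $\theta'_0$ is acute,*

$$
\sum_{t\ge0}\theta_t^2\;\le\;\frac{\pi^2}{4}\,\ln\frac{\pi^2}{4\gamma_0\delta_0}.
$$

## 3 Conclusion & Discussion

The convergence of BinaryICR follows from the two slopes of the graded rotation. The lengths of the data vectors, and their distribution inside the cones, play no role.

The condition $\delta_0>0$ cannot be dropped from Corollary 2. Take $X_1=\{x\}$ and $X_2=\{-2x,y\}$, with $x,y$ independent unit vectors and $y$ close to $-x$, so that Assumption 1 holds. A graded rotation is a norm-preserving bijection that commutes with real scalars. The classes therefore keep the form $\{x\}$, $\{-2x,y\}$ with $x,y$ independent unit vectors. The direction of $y-2x$ is always within $\pi/6$ of $-x$, so $\theta'_t\ge5\pi/6$ for all $t$.

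Like the theorem in OHE, our results concern two classes. We make no claim about the multiclass iteration.

## References

OHE. *One-Hot Encoding Strikes Back: Fully Orthogonal Coordinate-Aligned Class Representations.* Manuscript.

P. O. Aboagye, Y. Zheng, J. Shunn, C.-C. M. Yeh, J. Wang, Z. Zhuang, H. Chen, L. Wang, W. Zhang, and J. M. Phillips. Interpretable debiasing of vectorized language representations with iterative orthogonalization. In *ICLR*, 2023.

S. Dev, T. Li, J. M. Phillips, and V. Srikumar. OSCaR: Orthogonal subspace correction and rectification of biases in word embeddings. In *EMNLP*, pp. 5034–5050, 2021.

A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson. Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling. arXiv:1607.06711, 2016.

N. Linial, A. Samorodnitsky, and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 20(4):545–568, 2000.

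## A Graded Rotation

Dev et al. (2021, Section 4) turn a point at angle $\alpha\in[0,\pi]$ counterclockwise by

$$
\theta\,\frac{\alpha}{\theta'}\quad\text{if }\alpha\le\theta',\qquad\qquad
\theta\,\frac{\pi-\alpha}{\pi-\theta'}\quad\text{if }\alpha\ge\theta'.
$$

Their other two cases turn $-x$ by the same angle as $x$. Adding $\alpha$ gives the slopes $1+\frac{\theta}{\theta'}=\frac{\pi}{2\theta'}$ and $1-\frac{\theta}{\pi-\theta'}=\frac{\pi}{2(\pi-\theta')}$, which is (1).

OHE defines its algorithm using this map, but its pseudocode differs from the original in three places, which we read as misprints. The second basis vector is not normalized, the sign test $d_2$ contains an extra $\arccos$ (so it could never be negative), and the last two cases carry minus signs. We use the original definition. It agrees with the proof in OHE, where the half-cone below $v_1$ contracts.

## B Proofs of Convergence of BinaryICR

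**Reduction to the plane.** Let $P$ be the span of the initial means. In each class the components orthogonal to $P$ sum to zero, and an iteration performed in $P$ leaves them unchanged. Hence the new means lie in $P$ and equal the means of the projected classes. We may thus replace all points by their projections to $P$, provided we check that the means stay independent. Points at the origin never move and do not affect the direction of a mean, so we discard them. The *sector* $[a,b]$ is the set of nonzero points of $P$ having a polar angle in $[a,b]$.

### B.1 Convergence under Assumption 1

**Theorem 1 (restated)** *If Assumption 1 holds and $\theta'_0<\frac\pi2$, then every iteration is well defined and $\theta'_t\to\frac\pi2$.*

*Proof.* We maintain sectors $[a_1,b_1]\supset X_1$ and $[a_2,b_2]\supset X_2$ whose two gaps are positive:

$$
\gamma=a_2-b_1>0,\qquad \delta=a_1+\pi-b_2>0. \tag{2}
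$$

Start with $[-\phi_1,\phi_1]$ and $[\theta'_0-\phi_2,\theta'_0+\phi_2]$. Disjointness of the cones gives $\gamma_0>0$, and acuteness gives $\delta_0>\gamma_0$. These sectors contain the projected classes, because $\phi_i<\frac\pi2$ and projection preserves $\langle x,v_i\rangle$ without increasing $\|x\|$.

Suppose (2) holds at time $t$. The two widths and the two gaps add up to $\pi$. So each sector is narrower than $\pi$, hence convex, and contains the mean of its class. In particular, both means are nonzero. Measuring angles from the current $v_1$, we get

$$
0\le b_1<a_2\le\theta'_t\le b_2<a_1+\pi\le\pi .
$$

Thus $0<\theta'_t<\pi$ and the iteration is well defined. Moreover, the first gap lies in $[0,\theta'_t]$ and the second in $[\theta'_t,\pi]$. Take $[f(a_i),f(b_i)]$ as the new sectors. By (1),

$$
\gamma_{t+1}=f(a_2)-f(b_1)=\frac{\pi}{2\theta'_t}\,\gamma_t,\qquad
\delta_{t+1}=f(a_1+\pi)-f(b_2)=\frac{\pi}{2(\pi-\theta'_t)}\,\delta_t .
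$$

So (2) persists. Since $\theta'_t(\pi-\theta'_t)=\frac{\pi^2}{4}-\theta_t^2$,

$$
\frac{\gamma_t\delta_t}{\gamma_{t+1}\delta_{t+1}}=1-\frac{4\theta_t^2}{\pi^2}. \tag{3}
$$

The positive sequence $\gamma_t\delta_t$ is therefore nondecreasing, and it is at most $\pi^2/4$ because $\gamma_t+\delta_t\le\pi$. It has a positive limit, so the left side of (3) tends to $1$. Hence $\theta_t\to0$. $\square$

*Proof of Corollary 2.* The proof above needs only $\gamma_0,\delta_0>0$, which already imply $\phi_1+\phi_2<\frac\pi2$. By (3) and the inequality $u\le-\ln(1-u)$, for every $T$,

$$
\frac4{\pi^2}\sum_{t<T}\theta_t^2\le\ln\frac{\gamma_T\delta_T}{\gamma_0\delta_0}\le\ln\frac{\pi^2}{4\gamma_0\delta_0}.\qquad\square
$$

### B.2 Convergence for Wider Sectors

Nothing above depends on this subsection. The appendix of OHE (its Assumption 2 and Theorem 5) replaces the cones by sectors that need not be centered on the means. If they satisfy (2), the proof in B.1 applies unchanged. Here we treat all convex sectors, including half-planes, for which there may be no second gap.

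**Assumption 2** *With $v_1$ at angle $0$ and $v_2$ at angle $\theta'\le\frac\pi2$, each $X_i$ lies in a sector $[a_i,b_i]$ of width at most $\pi$, where $a_1\le0\le b_1<a_2\le\theta'\le b_2$.*

OHE requires $b_2\le\pi$, which implies our bound on the second width. It states no bound on the first width, but the example at the end shows that ours is necessary. The next lemma plays the role of Lemma 4 of OHE, with a different proof.

**Lemma 3** *An iteration preserves Assumption 2, with new sectors $[f(a_i),f(b_i)]$ and angles then measured from the new $v_1$.*

*Proof.* By (1), the new sectors have width at most $\pi$. A class in such a sector can have zero sum only if it lies on a line through the origin. It then lay on such a line before the iteration and was rotated rigidly, so its sum cannot have become zero. Thus the new means have angles $\mu_i\in[f(a_i),f(b_i)]$, and it suffices to show $\mu_1\ge0$ and $\mu_2\le\frac\pi2$. Since $f(\theta'-\alpha)=\frac\pi2-f(\alpha)$, reflecting the plane and exchanging the classes turns the second claim into the first.

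If $b_1=0$, then $X_1$ lies in the closed lower half-plane and has its mean on the horizontal axis. So it lies on that axis and does not move. Now let $b_1>0$.

The $\pi$-periodic function $g(\alpha)=\sin f(\alpha)/\sin\alpha$ is nonincreasing on $(0,\pi)$. To see this, note that $u\cot u$ decreases on $(0,\pi)$, and that for $u,ku\in(0,\pi)$,

$$
u\,\frac{d}{du}\ln\frac{\sin ku}{\sin u}=ku\cot ku-u\cot u .
$$

Apply this on $(0,\theta']$ with $u=\alpha$ and $k=\frac{\pi}{2\theta'}\ge1$, and on $[\theta',\pi)$ with $u=\pi-\alpha$ and $k=\frac{\pi}{2(\pi-\theta')}\le1$.

Hence $g\ge g(b_1)$ on $(0,b_1]$, where the sine is positive, and $g\le g(b_1)$ on $[b_1-\pi,0)$, where it is negative. So $\sin f(\alpha)\ge g(b_1)\sin\alpha$ throughout $[a_1,b_1]$. Summing over the points of $X_1$, with polar coordinates $(r_j,\alpha_j)$, gives

$$
\sum_j r_j\sin f(\alpha_j)\ge g(b_1)\sum_j r_j\sin\alpha_j=0 .
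$$

Thus $\sin\mu_1\ge0$. As $\mu_1\ge f(b_1)-\pi>-\pi$, we conclude that $\mu_1\ge0$. $\square$

**Theorem 4 (Convergence for convex sectors)** *Under Assumption 2, every iteration is well defined and $\theta'_t\to\frac\pi2$.*

*Proof.* Lemma 3 gives $0<\theta'_t\le\frac\pi2$ for all $t$, and we finish as OHE does. The gap $\gamma=a_2-b_1$ satisfies $\gamma_{t+1}=\frac{\pi}{2\theta'_t}\gamma_t\ge\gamma_t$ and is at most $\frac\pi2$. It has a positive limit, so $\frac{\pi}{2\theta'_t}\to1$. $\square$

**The width bound is necessary.** Identify $P$ with $\mathbb C$ and fix $0<p<q<\frac\pi4$. Put

$$
m=\frac{\cos2p}{\sin p}-\frac{\cos2q}{\sin q}>0,\qquad
X_1=\Big\{\frac{e^{iq}}{\sin q},\;-\frac{e^{ip}}{\sin p},\;m\Big\},\qquad X_2=\{e^{i\pi/4}\}.
$$

The sum of $X_1$ is $h(q)-h(p)$, where

$$
h(u)=\frac{\cos u-\cos2u}{\sin u}=\frac{\sin(3u/2)}{\cos(u/2)}
$$

increases on $(0,\frac\pi4)$. So $v_1=1$ and $\theta'=\frac\pi4$. The class $X_1$ lies in the sector $[p-\pi,q]$, whose width exceeds $\pi$ by the arbitrarily small amount $q-p$. Every other part of Assumption 2 holds. After one iteration $X_2=\{i\}$, while the sum of $X_1$ is

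$$
\frac{e^{2iq}}{\sin q}-\frac{e^{2ip}}{\sin p}+m=2i(\cos q-\cos p),
$$

a negative multiple of $i$. The means are now antipodal. They no longer span a plane, and the next iteration is undefined.
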